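# What uniform continuity buys in line-search projection methods: exact complexity and a smooth monotone counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection step for variational inequalities that uses a fixed projection parameter, an Armijo search along a segment, and a projection onto the feasible set cut by a halfspace. For operators with a Minty solution and any given concave modulus of continuity, we determine the worst-case number of steps needed to reach residual $\varepsilon$, up to constant factors in the count and in $\varepsilon$. For $\nu$-Hölder operators its order is $\varepsilon^{-2/\nu-2(1-\nu)/(1+\nu)}$, and it is attained by monotone operators in $\mathbb R^5$. The upper bound persists under viscosity weights of order $1/n$. We also show that, in infinite dimensions, continuity does not suffice for convergence. There is a solvable problem with a monotone $C^\infty$ operator, bounded on bounded sets, for which no weak cluster point of the iterates is a solution. The viscosity version fails in the same way for a suitable contraction and suitable admissible weights.

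## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. For $A:C\to H$, the variational inequality problem (VIP) asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Its solutions are the zeros of the residual $r_\lambda(x)=x-P_C(x-\lambda Ax)$.

Korpelevich's extragradient method [8] needs a Lipschitz constant of $A$. Iusem and Svaiter [7] and Solodov and Svaiter [10] avoided this by searching along a segment, which costs no extra projections. Reich et al. gave the following variant.

**Algorithm 1.1 ([9]).** Fix $\mu>0$, $\ell\in(0,1)$, $\lambda\in(0,1/\mu)$ and a contraction $f:C\to C$.

*Step 1.* Put $r_n=r_\lambda(w_n)$ and $t_n=w_n-\tau_nr_n$, where $\tau_n$ is the largest of $1,\ell,\ell^2,\dots$ for which $\langle Aw_n-At_n,r_n\rangle\le\frac\mu2\|r_n\|^2$.

*Step 2.* Let $z_n$ be the projection of $w_n$ onto $\{u\in C:\langle At_n,w_n-u\rangle\ge\frac{\tau_n}{2\lambda}\|r_n\|^2\}$.

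*Step 3.* Put $w_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)z_n$.

The paper [1] builds Steps 1 and 2 into an implicit viscosity rule with further constraints. The strong convergence theorems of [1, 9] assume that $A$ is uniformly continuous, and related assumptions appear in [6, 11]. In [1] this assumption is used qualitatively, to pass from $\tau_n\|r_n\|^2\to0$ to $r_n\to0$. We ask what it buys.

*How many steps does a given modulus of continuity cost? Does the method converge without one?*

For the first question, the usual tool is the estimate
$$\|w_n-z_n\|\ge \frac{\tau_n\|r_n\|^2}{2\lambda\sup_k\|At_k\|};\tag{1}$$
see [1, (27)] and, for its earlier forms, [5, 10]. For a $\nu$-Hölder operator and no viscosity term, it gives residual $\varepsilon$ within $O(\varepsilon^{-2/\nu-2})$ steps. Dang and Lan [2] obtained $O(\varepsilon^{-2/\nu})$ for the extragradient method. We prove that, when a Minty solution exists, the exact exponent for the present step is
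$$k(\nu)=\frac2\nu+\frac{2(1-\nu)}{1+\nu}.\tag{2}$$
For $\nu<1$ it lies strictly between those two. Our bounds cover every concave modulus, and every cut depth from that of [1, 9] to that of [10].

The answer to the second question is negative, even for smooth monotone operators. To our knowledge, both answers are new.

Section 2 collects the tools. Section 3 states the results and proves the upper bound. Section 4 constructs the two examples that complete the proofs.

## 2. Preliminaries

Replacing $A$ by $\lambda A$ and $\mu$ by $\lambda\mu$, we take $\lambda=1$ and $\mu<1$, and write $r=r_1$. We use the following terms.

(a) A point $x^*\in C$ is a *Minty solution* if $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$. If $A$ is monotone or pseudomonotone, every solution of the VIP is one.

(b) A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)\ge s$. It is strictly increasing, and $\omega(s)/s$ is nonincreasing.

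(c) $A$ *has modulus* $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ on $C$. Since $C$ is convex, every uniformly continuous $A$ has a modulus.

Let $\varrho(\varepsilon)$ be the solution of $\varrho\,\omega(\varrho)=\varepsilon^2$, and put
$$N_\omega(\varepsilon)=\left(\frac{\varepsilon}{\omega^{-1}(\varepsilon)\,\varrho(\varepsilon)}\right)^2 .$$
For $\omega(s)=s+Ls^\nu$ we have $N_\omega(\varepsilon)\asymp\varepsilon^{-k(\nu)}$ as $\varepsilon\to0$. For $\omega(s)=Ls$ we have $N_\omega(\varepsilon)=L^3/\varepsilon^2$.

We need Fukushima's regularized gap function [3],
$$g(w)=\max_{u\in C}\Big\{\langle Aw,w-u\rangle-\tfrac12\|w-u\|^2\Big\}=\langle Aw,r(w)\rangle-\tfrac12\|r(w)\|^2.\tag{3}$$
The projection inequality gives $\langle Aw,r(w)\rangle\ge\|r(w)\|^2$. Hence $\frac12\|r(w)\|^2\le g(w)\le\frac12\|Aw\|^2$.

The first lemma shows that a shallow cut gains more than the square of its step.

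**Lemma 2.1.** *Let $w,x^*\in C$, $a\in H$ and $0<d\le\bar d\le\langle a,w-x^*\rangle$. Let $z$ be the projection of $w$ onto $\{u\in C:\langle a,w-u\rangle\ge d\}$. Then*
$$\|z-x^*\|^2\le\|w-x^*\|^2-(\bar d/d)\|w-z\|^2 .$$

*Proof.* Put $\theta=d/\bar d$. The set contains $w+\theta(x^*-w)$, so the projection inequality gives $\|w-z\|^2\le\theta\langle w-z,w-x^*\rangle$. Hence
$$\|w-x^*\|^2-\|z-x^*\|^2\ge(2/\theta-1)\|w-z\|^2\ge\theta^{-1}\|w-z\|^2.\qquad\square$$

The second lemma is an infinite version of the standard regularized maximum.

**Lemma 2.2.** *Let $L_0:H\to\mathbb R$ be convex, $C^\infty$ and bounded on bounded sets. Let $L_1,L_2,\dots$ be affine with uniformly bounded gradients. Assume that*

*(i) for some $\beta>0$, $\limsup_jL_j(x)\le\max\{0,L_0(x)\}-\beta$ for every $x$;*

*(ii) for each $j\ge1$ there is $u_j$ with $L_j(u_j)>\max\{0,L_k(u_j)\}$ for all $k\ge0$, $k\ne j$.*

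*Then there is a convex $C^\infty$ function $\Phi\ge0$, with gradient bounded on bounded sets, such that $\nabla\Phi(u_j)=\nabla L_j$ for $j\ge1$, and $\Phi(x)=0$ whenever all $L_j(x)\le0$.*

*Proof.* By (i) and (ii), the numbers $m_j=L_j(u_j)-\max\{0,\sup_{k\ne j}L_k(u_j)\}$ are positive. Put $m_0=\beta$. Take independent random variables $\zeta_j$ with smooth densities supported in $(0,m_j/2)$, and set
$$\Phi(x)=\mathbb E\max\Big\{0,\ \sup_{j\ge0}\big(L_j(x)-\zeta_j\big)\Big\}.$$
This function is convex and bounded on bounded sets, hence Lipschitz on them. It vanishes where required, and it equals $L_j-\mathbb E\zeta_j$ near $u_j$.

By (i), every point has a neighbourhood on which only finitely many indices $0,\dots,J$ affect the maximum. There $\Phi$ is a mollification of $\max\{0,s_0,\dots,s_J\}$ composed with $(L_0,\dots,L_J)$, so it is $C^\infty$. $\square$

## 3. Main Results

Fix $\ell\in(0,1)$ and $c\in(0,\frac14]$, and put $c_1=c\ell$. A test for a trial point $t=w-\tau r(w)$ is *admissible* if

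- (T1) it accepts whenever $\|Aw-At\|\le c\|r(w)\|$;
- (T2) it accepts only if $\langle At,r(w)\rangle\ge c\|r(w)\|^2$.

**Algorithm 3.1.** Fix an admissible test and $w_1\in C$.

*Step 1.* Put $r_n=r(w_n)$. If $r_n=0$, put $z_n=w_n$ and go to Step 3. Otherwise let $\tau_n$ be the largest of $1,\ell,\ell^2,\dots$ for which $t_n=w_n-\tau_nr_n$ is accepted.

*Step 2.* Choose a depth $d_n$ with
$$c\tau_n\|r_n\|^2\le d_n\le\bar d_n:=\tau_n\langle At_n,r_n\rangle .$$
Let $z_n$ be the projection of $w_n$ onto $\{u\in C:\langle At_n,w_n-u\rangle\ge d_n\}$.

*Step 3.* Choose $w_{n+1}\in C$. The *plain iteration* takes $w_{n+1}=z_n$.

For small $c$ this includes Algorithm 1.1 and the rule of [1], where $d_n=\frac12\tau_n\|r_n\|^2$. It also includes the basic algorithm of [10], where the test is $\langle At,r\rangle\ge\mu\|r\|^2$ and $d_n=\bar d_n$.

If $A$ is continuous, the search ends by (T1). If $x^*$ is a Minty solution, then $\langle At_n,w_n-x^*\rangle\ge\bar d_n$, so $z_n$ exists and Lemma 2.1 applies.

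**Lemma 3.2.** *Let $A$ have modulus $\omega$, and let $\|r_n\|>\varepsilon$. Put*
$$\tau_*=\omega^{-1}(c_1\varepsilon)/\varepsilon\le1,\qquad \varrho=\varrho(c_1\varepsilon),\qquad K=\omega(\varrho)/\varrho\ge1 .$$
*Then*
$$\tau_n\ge\tau_*,\qquad g(w_n)\le 2\bar d_n/\tau_*,\qquad \|Aw_n-At_n\|^2\le K\bar d_n/\tau_* .$$

*Proof.* We have $\omega(\tau_n\|r_n\|)\ge c_1\|r_n\|$. This is clear if $\tau_n=1$. Otherwise it follows from (T1) at the rejected step $\tau_n/\ell$ and from concavity. Concavity then gives $\omega(\tau_n\varepsilon)\ge c_1\varepsilon$, that is, $\tau_n\ge\tau_*$.

Since $\tau_n\|r_n\|\ge\tau_*\varepsilon$ and $\omega(s)/s$ is nonincreasing,
$$\|Aw_n-At_n\|\le c_1\tau_n\|r_n\|/\tau_*\le \bar d_n/(\tau_*\|r_n\|).\tag{4}$$
Thus $g(w_n)\le\langle Aw_n,r_n\rangle\le\bar d_n/\tau_n+\bar d_n/\tau_*\le 2\bar d_n/\tau_*$.

Finally, $\varrho\le c_1\varepsilon\le\|r_n\|$ gives $\|Aw_n-At_n\|\le\omega(\|r_n\|)\le K\|r_n\|$. Multiplying this by (4) proves the last claim. $\square$

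**Theorem 3.3 (upper bound).** *Let $A$ have modulus $\omega$ and a Minty solution $x^*$. In Algorithm 3.1, suppose that $\|r_n\|>\varepsilon$, $\|w_n-x^*\|\le D$ and $\|Aw_n\|\le M$ for $n=1,\dots,N$. Put $E=\sum_{n<N}\|w_{n+1}-z_n\|$. Then*
$$N\le\frac{510}{c_1}\Big(D^2+g(w_1)+(3D+M)E\Big)N_\omega(c_1\varepsilon).$$
*For the plain iteration, $E=0$ and one may take $D=\|w_1-x^*\|$.*

*Proof.* Keep the notation of Lemma 3.2, and put
$$s_n=\|w_n-z_n\|,\qquad\theta_n=d_n/\bar d_n\in(0,1],\qquad\Delta_n=s_n^2/\theta_n .$$
Let $\eta_n=\|w_{n+1}-z_n\|$ for $n<N$, let $\eta_N=0$, and put $W_n=\Delta_n+(D+M)\eta_n$. Lemma 2.1 gives $\sum\Delta_n\le D^2+2DE$. Hence
$$W:=\sum_{n\le N}W_n\le D^2+(3D+M)E.\tag{5}$$

**Step 1.** We bound the total depth over a block of indices. For $i\le N$ let
$$I_i=\{n\in[i,N]:\theta_i+\dots+\theta_n\le8/\tau_*\}=\{i,\dots,j\}.$$
We claim that
$$\sum_{n\in I_i}d_n\le3g(w_i)+\frac{34K}{\tau_*}\sum_{n\in I_i}W_n.\tag{6}$$

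All sums in this step run over $I_i$. Put $U=\sum s_n+\min\{\sum\eta_n,2D\}$. Every $w_n$ and $z_n$ with $n\in I_i$ lies within $U$ of $w_i$. By the Cauchy–Schwarz inequality,
$$U^2\le\frac{16}{\tau_*}\sum\Delta_n+4D\sum\eta_n .$$

In $d_n\le\langle At_n,w_n-z_n\rangle$, split $At_n$ as $Aw_i+(Aw_n-Aw_i)+(At_n-Aw_n)$. By (3), the first terms give
$$\sum\langle Aw_i,w_n-z_n\rangle\le\langle Aw_i,w_i-z_j\rangle+M\sum\eta_n\le g(w_i)+\tfrac12U^2+M\sum\eta_n .$$
The second terms give at most
$$U\omega(U)\le\varrho\,\omega(\varrho)+KU^2\le g(w_i)+KU^2,$$
because $\varrho\,\omega(\varrho)=c_1^2\varepsilon^2\le g(w_i)$. By Lemma 3.2, each third term is at most
$$\frac{d_n}4+\frac{\|At_n-Aw_n\|^2s_n^2}{d_n}\le\frac{d_n}4+\frac K{\tau_*}\Delta_n .$$
Altogether,
$$\tfrac34\sum d_n\le2g(w_i)+\frac{25K}{\tau_*}\sum\Delta_n+(6KD+M)\sum\eta_n ,$$
which implies (6).

**Step 2.** We remove the gap terms by averaging over the blocks. For fixed $n$, the sum of $\theta_i$ over those $i$ with $n\in I_i$ is at most $8/\tau_*$. If $n\notin I_1$, it is at least $8/\tau_*-1\ge7/\tau_*$. Moreover, $\theta_ig(w_i)\le2d_i/\tau_*$ by Lemma 3.2.

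Multiplying (6) by $\tau_*\theta_i$ and summing over $i$ therefore gives
$$7\sum_{n\le N,\ n\notin I_1}d_n\le6\sum_{n\le N}d_n+\frac{272K}{\tau_*}W .$$
Adding seven times (6) with $i=1$, we obtain
$$\sum_{n\le N}d_n\le21g(w_1)+\frac{510K}{\tau_*}W\le\frac{510K}{\tau_*}\big(g(w_1)+W\big).$$

**Step 3.** Each $d_n$ is at least $c_1\tau_*\varepsilon^2$, and $K/(\tau_*\varepsilon)^2=N_\omega(c_1\varepsilon)$. With (5), this proves the theorem. $\square$

**Theorem 3.4 (lower bound).** *There are $\Lambda,\kappa_0>0$, depending only on $c$ and $\ell$, with the following property. For every modulus $\omega$ and all $0<\varepsilon\le D/12$, there are a compact convex $C\subset\mathbb R^5$ containing $0$, a monotone $A$ with modulus $\omega$ and $A0=0$, and a point $w_1\in C$ with $\|w_1\|\le D$ and $g(w_1)\le D^2$, such that the plain iteration satisfies*
$$\|r_n\|>\varepsilon\qquad\text{for all }n\le\kappa_0D^2N_\omega(\Lambda\varepsilon).$$
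*The same problem works for every admissible test and every choice of depths.*

The proof is Example 4.1.

**Corollary 3.5.** *Fix $L,D>0$ and $\nu\in(0,1]$, and consider operators with modulus $s+Ls^\nu$ and a Minty solution $x^*$.*

*(i) Over all such problems with $\|w_1-x^*\|\le D$ and $g(w_1)\le D^2$, the worst-case number of plain steps needed to reach residual $\varepsilon$ has exact order $\varepsilon^{-k(\nu)}$ as $\varepsilon\to0$.*

*(ii) For each such problem, Algorithm 1.1 with $\alpha_n\in[0,1]$ and $\alpha_n=O(1/n)$ satisfies $\min_{N\le n\le2N}\|r_n\|=O(N^{-1/k(\nu)})$.*

*Proof.* Part (i) combines Theorems 3.3 and 3.4. For (ii), let $f$ have contraction constant $\delta$. Lemma 2.1 gives
$$\|w_{n+1}-x^*\|\le\max\{\|w_n-x^*\|,\ \|f(x^*)-x^*\|/(1-\delta)\}.$$
Thus $w_n$, $z_n$, $Aw_n$ and $g(w_n)$ are bounded, and $\sum_{n=N}^{2N}\|w_{n+1}-z_n\|=O(1)$. Apply Theorem 3.3 to the indices $N,\dots,2N$. $\square$

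We turn to the second question. Let $C=H$, so that $r_n=Aw_n$. With $\tau_n$ and $t_n$ as in Step 1 of Algorithm 3.1, consider
$$w_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)(w_n-\gamma_nAt_n),\qquad\gamma_n=\Gamma(\tau_n,Aw_n,At_n).\tag{7}$$
We require only that
$$\tau/4\le\Gamma(\tau,a,b)\le3\tau/2\quad\text{whenever }a\ne0\text{ and }\|a-b\|\le\|a\|/4.\tag{8}$$
This holds for $\Gamma=\tau\|a\|^2/(2\|b\|^2)$, the cut of [1, 9], and for $\Gamma=\tau\langle a,b\rangle/\|b\|^2$, the cut of [7, 10]. It also holds for $\Gamma=\tau$. With the admissible test $\|Aw-At\|\le\mu\|Aw\|$, this last choice is the unconstrained Armijo form of both the extragradient method and Tseng's method [11].

**Theorem 3.6 (failure without a modulus).** *Let $C=H$ be separable and infinite-dimensional. Fix an admissible test and a function $\Gamma$ satisfying (8). Consider either of two cases:*

*(a) $\alpha_n\equiv0$;*

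*(b) a suitable $\frac12$-contraction $f$ and suitable $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

*In each case there are a starting point and a monotone $C^\infty$ operator $A:H\to H$, bounded on bounded sets and having a zero, with the following properties. The sequence (7) is bounded and satisfies $\|Aw_n\|\ge\frac13$ for all $n$. It does not converge weakly, and none of its weak cluster points solves the VIP.*

The proof is Example 4.2.

**Remark 3.7.** These results relate to earlier work as follows.

(i) The estimate (1) gives a bound of order $(\varepsilon\,\omega^{-1}(c_1\varepsilon))^{-2}$. Theorem 3.3 replaces the constant $\sup_k\|At_k\|$ in that bound by $\omega(\varrho)$, which tends to zero with $\varepsilon$. For the full rule of [1], $E$ also contains the displacements caused by the other constraints, and we do not estimate those.

(ii) If $C=H$, then (4) gives $\|At_n\|\le2\tau_n\|r_n\|/\tau_*$, and so $\|w_n-z_n\|\ge\frac c2\omega^{-1}(c_1\varepsilon)$. The plain iteration then satisfies the bound $O(\varepsilon^{-2/\nu})$ known from [2]. The second term of (2) is therefore caused by the constraint.

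(iii) Case (b) of Theorem 3.6 covers Algorithm 1.1 and the rule of [1] with $T=I$, $B_1=B_2=0$ and $\rho F=I$. The paper [1] also assumes that $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous. We do not claim this for our example. For monotone operators that condition is superfluous, since [1, (13)] and monotonicity give Minty's inequality at weak cluster points directly. The weights in (b) are constructed, and we make no claim for a prescribed sequence such as $1/(n+1)$.

## 4. Examples

Complex spaces are regarded as real Hilbert spaces.

### Example 4.1: proof of Theorem 3.4

We write points of $\mathbb R^5=\mathbb C\times\mathbb C\times\mathbb R$ as $(p,q,v)$. The coordinate $p$ will keep the residual large, $v$ will force a small search step, and a fast rotation of $q$ will absorb most of each cut.

Put $\eta=4\varepsilon/D\le\frac13$, $\xi_0=c/128$ and $\kappa_0=\xi_0^2/(10\Lambda^2)$. The constant $\Lambda$ will be taken large in terms of $c$ and $\ell$ only.

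**Case 1: $\omega(\varepsilon)<\Lambda\varepsilon$.** Then $\omega^{-1}(\Lambda\varepsilon)\ge\varepsilon$ and $\varrho(\Lambda\varepsilon)\ge\varepsilon$, so $N_\omega(\Lambda\varepsilon)\le\Lambda^2/\varepsilon^2$. Use only the coordinate $p$, with $C=\{|p|\le D\}$, $Ap=i\eta p$ and $p_1=D/2$.

For $|p|\le D/2$ we have $r=i\eta p$. The projection of $p$ onto the cutting halfspace is
$$p^+=(1-\gamma\tau\eta^2-i\gamma\eta)p,\qquad\gamma=d/\|At\|^2.\tag{9}$$
Here $\gamma\le\tau\le1$, so $(1-\eta^2)|p|\le|p^+|\le|p|$, and $p^+$ is the next iterate. Thus $\|r_n\|=\eta|p_n|>\varepsilon$ for $n\le D^2/(32\varepsilon^2)$, which suffices.

**Case 2: $\omega(\varepsilon)\ge\Lambda\varepsilon$.**

**Step 1.** We define the problem. Choose $R$ and $K$ by
$$R\,\omega(2R)=96\varepsilon^2,\qquad K=\frac{\omega(2R)}{6R}.$$
Then $KR^2=16\varepsilon^2$. For $\Lambda>192$ we have $2R<\varepsilon$, and hence $K\ge\Lambda/3$.

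Put $b=c\varepsilon/2$. Given $\tau>0$, let $\varphi$ be the nondecreasing piecewise linear function with nodes
$$\varphi\big(-(\ell^{-1}-1)\tau b\big)=-60\varepsilon/c,\qquad\varphi(0)=0,\qquad\varphi(\tau b)=b,$$
which is constant beyond the outer nodes. For some $\Lambda_0=\Lambda_0(c,\ell)$,
$$|\varphi(v)-\varphi(v')|\le\Lambda_0\min\{|v-v'|/\tau,\ \varepsilon\}.$$
Let $\tau$ be the smallest power of $\ell$ with $\omega(\tau\varepsilon)\ge3\Lambda_0\varepsilon$. For large $\Lambda$, concavity and minimality give
$$\tau\Lambda\varepsilon\le\omega(\tau\varepsilon)\le3\Lambda_0\varepsilon/\ell\le\Lambda\varepsilon.\tag{10}$$
So $\tau$ and $1/K$ are as small as we wish when $\Lambda$ is large. Define
$$C=\{|p|\le D,\ |q|\le R,\ |v|\le D\},\qquad A(p,q,v)=(i\eta p,\ iKq,\ \varphi(v)).$$
The operator $A$ is monotone. By concavity, each component changes by at most $\omega(s)/3$ between points of $C$ at distance $s$, so $A$ has modulus $\omega$. Start from $w_1=(D/2,R,\tau b)$.

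**Step 2.** We run the line search from any point $w=(p,q,\tau b)$ with
$$D/4<|p|\le D/2,\qquad \xi:=|q|/R\in[\xi_0,1].\tag{11}$$
Since $K\xi_0\ge1$,
$$r=(i\eta p,\ q-\hat q,\ b),\qquad\hat q=\frac{R(1-iK)q}{|q|\sqrt{1+K^2}} .$$
In particular, $\|r\|>\varepsilon$. Put
$$G=\langle iKq,q-\hat q\rangle=\frac{16\xi\varepsilon^2K}{\sqrt{1+K^2}}\in[8\xi\varepsilon^2,16\xi\varepsilon^2].$$
Skew-symmetry gives, for $\tau'\in[0,1]$,
$$\langle A(w-\tau'r),r\rangle=\eta^2|p|^2+G+b\,\varphi((\tau-\tau')b).\tag{12}$$
Taking $\tau'=0$ shows that $g(w_1)\le21\varepsilon^2\le D^2$. For $\tau'\ge\tau/\ell$, (12) is at most $(4+16-30)\varepsilon^2<0$, so (T2) rejects these steps.

For $t=w-\tau r$ we have $\|Aw-At\|\le\tau\varepsilon+\frac13\tau\omega(2R)+b$. By concavity and (10),
$$\tau\omega(2R)\le\omega(\tau\varepsilon)\max\{\tau,2R/\varepsilon\}\le(3\Lambda_0\varepsilon/\ell)\max\{\tau,8/\sqrt K\}.$$
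Hence $\|Aw-At\|\le c\varepsilon$ for large $\Lambda$. By (T1), the search returns $\tau$.

**Step 3.** We perform the cut. By (12), any allowed depth satisfies
$$c\tau\varepsilon^2\le d\le\tau(4\varepsilon^2+G)\le20\tau\varepsilon^2.\tag{13}$$
The second coordinate of $t$ is $t_q=(1-\tau)q+\tau\hat q$. Since $\langle q,\hat q\rangle>0$, we have $|t_q|\ge\xi_0R/2$. Now
$$At=\big(i\eta(1-i\tau\eta)p,\ iKt_q,\ 0\big).$$
The first component has size at most $3\varepsilon$, and the second at least $2\xi_0\varepsilon\sqrt K$. For large $\Lambda$, therefore,
$$\chi:=\frac{K^2|t_q|^2}{\|At\|^2}\in[\tfrac12,1],\qquad\gamma:=\frac d{\|At\|^2}\le\frac{5\tau}{\xi_0^2K}\le\tau .$$

The projection of $w$ onto the cutting halfspace is $w-\gamma At=(p^+,q^+,\tau b)$, with $p^+$ as in (9). Using $\langle iKt_q,q\rangle=\tau G$, we get
$$|q^+|^2-|q|^2=\gamma(\chi d-2\tau G),\qquad|q^+-q|\le\frac d{K|t_q|}\le\frac{5\tau R}{2\xi_0}\le\xi_0R .$$
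By (13), $|q|$ does not decrease when $\xi\le2\xi_0$, and it does not increase when $\xi\ge\frac12$. Consequently $\xi_0R\le|q^+|\le R$ in all cases. Moreover,
$$\Big(1-\frac{5\tau^2R^2}{\xi_0^2D^2}\Big)|p|\le(1-\gamma\tau\eta^2)|p|\le|p^+|\le|p| .$$
So $w-\gamma At$ lies in $C$ and is the next iterate.

By induction, (11) holds for all $n\le\xi_0^2D^2/(10\tau^2R^2)$. Finally, $\tau\varepsilon\le\omega^{-1}(\Lambda\varepsilon)$ by (10), and $R\le\varrho(\Lambda\varepsilon)$. Thus $(\tau R)^{-2}\ge\Lambda^{-2}N_\omega(\Lambda\varepsilon)$, which proves Theorem 3.4. $\square$

### Example 4.2: proof of Theorem 3.6

We prescribe the orbit first and build the operator afterwards, a strategy familiar from Genel and Lindenstrauss [4].

Let $m$ be the uniform probability measure on $[0,\frac1{20}]$ plus a unit mass at $1$. Identify $H$ with $L^2(m;\mathbb C)\times\mathbb R\times\ell^2$. Write its points as $x=(y,h,v)$, and let $(e_n)$ be the standard basis of $\ell^2$. With $\xi$ the variable of $y$, define
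$$Sx=(i\xi y,0,0),\qquad\Psi(x)=\tfrac12\|y\|^2+6h,\qquad f(x)=\Big(1,\ \frac{\min\{\|1-y\|,3\}^2-2}{12},\ 0\Big).$$
The operator $S$ is skew with norm $1$, and $f$ is a $\frac12$-contraction.

Put $a_0=10^{-4}$, $\kappa=c/20$ and $\sigma=a_0\ell\kappa$. Let $\tau_n$ be the power of $\ell$ in $(\ell\sigma/n,\sigma/n]$. Then $\sum\tau_n=\infty$ and $\sum\tau_n^2\le2\sigma^2$.

**Step 1.** We define the orbit $w_n=(y_n,h_n,0)$, starting from $y_1=1$. Put
$$a_n=Sw_n+\kappa(y_n,6,e_n),\qquad t_n=w_n-\tau_na_n,\qquad b_n=St_n,\qquad\gamma_n=\Gamma(\tau_n,a_n,b_n),$$
$$w_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)(w_n-\gamma_nb_n).$$
Thus
$$y_{n+1}=\alpha_n+(1-\alpha_n)M_ny_n,\qquad M_n(\xi)=1-\gamma_n\tau_n\xi^2-i\gamma_n(1-\kappa\tau_n)\xi .$$

Write $p_n=y_n(1)=|p_n|e^{-i\phi_n}$, where $\phi_1=0$ and the increments of $\phi_n$ lie in $(-\pi,\pi]$. Let $J_j=\{n:|\phi_n-2\pi j^2|\le1\}$ for $j\ge1$. In case (b), put $\alpha_n=a_0\tau_n$ if $n$ lies in some $J_j$, and $\alpha_n=\tau_n^2$ otherwise. None of $y_n,a_n,b_n,\gamma_n,\alpha_n$ depends on $h_1$, which is chosen in Step 3.

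We prove by induction that $|y_n|\le1$ on $[0,1]$ and
$$|p_n|\ge\tfrac12-5\sum_{k<n}\tau_k^2\ge\tfrac13 .$$
If this holds at $n$, then $\|a_n\|\ge\frac13$ and
$$\|a_n-b_n\|\le\sqrt{39}\,\kappa+\tau_n\|a_n\|\le c\|a_n\|.\tag{14}$$
So $\tau_n/4\le\gamma_n\le3\tau_n/2$ by (8). Direct computation then gives, on $[0,1]$,
$$\tfrac1{10}\tau_n^2\xi^2\le1-|M_n|^2\le3\tau_n^2,\qquad|M_n-e^{-i\gamma_n\xi}|\le5\tau_n^2.\tag{15}$$
Hence $|y_{n+1}|\le1$. If $\alpha_n\le\tau_n^2$, then $|p_{n+1}|\ge|p_n|-5\tau_n^2$. Otherwise $n$ lies in some $J_j$, and $M_n(1)p_n$ has argument in $[-\pi/3,\pi/3]$. Projecting $p_{n+1}$ onto the direction of $M_n(1)p_n$ gives $|p_{n+1}|\ge\min\{|p_n|-3\tau_n^2,\frac12\}$. This completes the induction.

We also have
$$|p_{n+1}-e^{-i\gamma_n}p_n|\le5\tau_n^2+2\alpha_n\le7a_0\tau_n,\tag{16}$$
so $\tau_n/5\le\phi_{n+1}-\phi_n\le2\tau_n$. Each $J_j$ is therefore a finite interval with $0.9\le\sum_{J_j}\tau_n\le11$. The sum of the $\gamma_n$ between $J_j$ and $J_{j+1}$ tends to infinity with $j$. In case (b), it follows that $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

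**Step 2.** We show that, with $\delta=a_0/2$,
$$\liminf_n\|y-y_n\|\ge\delta\qquad\text{for every }y\in L^2(m;\mathbb C).\tag{17}$$
Put $\alpha_0=1$. For $0\le k<n$, let
$$\pi_{kn}=\alpha_k\prod_{k<l<n}(1-\alpha_l),\qquad s_{kn}=\sum_{k<l<n}\gamma_l .$$
The weights $\pi_{kn}$ sum to $1$. By (15), $y_n$ is uniformly within $10\sigma^2$ of $\sum_k\pi_{kn}e^{-is_{kn}\xi}$.

The unit vectors $\psi_s=e^{-is\xi}\mathbf 1_{[0,1/20]}$ tend weakly to $0$ as $s\to\infty$. With $\operatorname{sinc}u=(\sin u)/u$,
$$\langle\psi_s,y_n\rangle\ge\sum_k\pi_{kn}\operatorname{sinc}\Big(\frac{s-s_{kn}}{20}\Big)-10\sigma^2.\tag{18}$$
It suffices to find $s=s(n)\to\infty$ for which the right side is eventually at least $\delta$. In case (a), take $s=s_{0n}$.

In case (b), let $j$ be the largest index such that $J_{j+1}$ ends before $n$. Take $s=s_{kn}$ for some $k\in J_j$; then $s\to\infty$. The indices in (18) fall into three groups.

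- Those in $J_j$ have total weight at least $0.9a_0(1-33a_0-2\sigma^2)\ge0.8a_0$. Their sinc factors are at least $\operatorname{sinc}1>0.8$.
- For $k=0$ and the indices in the other sets $J_l$, the sinc factors tend to $0$ uniformly.
- The remaining indices have total weight at most $2\sigma^2$.

The right side of (18) is thus at least $0.64a_0-12\sigma^2-o(1)$, which proves (17).

**Step 3.** We place the orbit just outside the paraboloid $\{\Psi\le0\}$. Expanding $\|y_{n+1}\|^2$ gives $\Psi(w_{n+1})=(1-\alpha_n)\Psi(w_n)-\epsilon_n$, where
$$2\epsilon_n=(1-\alpha_n)\big(\|y_n\|^2-\|M_ny_n\|^2\big)-\alpha_n\big[\|1-y_n\|^2-(1-\alpha_n)\|1-M_ny_n\|^2\big].$$
By (15) and $|p_n|\ge\frac13$, the difference $\|y_n\|^2-\|M_ny_n\|^2$ lies in $[\tau_n^2/90,6\tau_n^2]$. The square bracket has absolute value at most $17\tau_n$, and $\alpha_n\le a_0\tau_n$. Hence $0<\epsilon_n\le4\tau_n^2$.

Since $\alpha_l\le1/(4l)$, we have $\prod_{l=n}^k(1-\alpha_l)^{-1}\le2\sqrt{k/n}$. We may therefore choose $h_1$ so that
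$$\Psi(w_n)=\sum_{k\ge n}\epsilon_k\prod_{l=n}^k(1-\alpha_l)^{-1}$$
holds for $n=1$, and then it holds for all $n$. Thus
$$0<\Psi(w_n)\le24\sigma^2/n\le\kappa\tau_n.\tag{19}$$
In particular, $\{w_n\}$ is bounded.

Put $t_n'=w_n-(\tau_n/\ell)a_n$. For $\tau\in\{\tau_n,\tau_n/\ell\}$ we have
$$\Psi(w_n-\tau a_n)\le\Psi(w_n)-36\kappa\tau+2\tau^2<0.$$
So $\Psi$ is negative at $t_n$ and at $t_n'$.

**Step 4.** We construct the operator. Let $B=41/(\kappa(1-\ell))$, and define
$$Q_n(x)=\kappa\big(\Psi(x)-\tfrac12\|y-y_n\|^2\big),\qquad L_0=\kappa(2\Psi-\delta^2/4),$$
$$L_n^+(x)=Q_n(x)+\kappa v_n,\qquad L_n^-(x)=Q_n(x)-B(v_n+\kappa\tau_n).$$
The functions $L_n^\pm$ are affine, with gradients $\kappa(y_n,6,e_n)$ and $(\kappa y_n,6\kappa,-Be_n)$. By (17), and since $v_n\to0$,
$$\limsup_nL_n^\pm(x)\le\kappa(\Psi(x)-\delta^2/2)\le\max\{0,L_0(x)\}-\kappa\delta^2/4 .$$
This is condition (i) of Lemma 2.2. We next evaluate the functions along the orbit.

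- At $w_n$, (19) gives $L_n^+=\kappa\Psi(w_n)>0$ and $L_0<0$. The $y_k$ are distinct, being polynomials of degree exactly $2(k-1)$. So all the other functions are strictly smaller than $L_n^+$.
- At $t_n$, we have $\Psi<0$ and $v=-\kappa\tau_ne_n$. So all the functions are negative.
- At $t_n'$, all the functions except $L_n^-$ are negative, while $L_n^->(41-38\kappa^2)\tau_n/\ell>0$.

Lemma 2.2 now provides $\Phi$. The operator $A=S+\nabla\Phi$ is monotone, $C^\infty$ and bounded on bounded sets. We have $Aw_n=a_n$. Since $t_n$ minimizes $\Phi$, we have $At_n=b_n$. Finally,
$$\langle At_n',a_n\rangle=\|Sw_n\|^2+\kappa^2(\|y_n\|^2+36)-B\kappa<0 .$$

By monotonicity, $\langle A(w_n-\tau a_n),a_n\rangle<0$ for every $\tau\ge\tau_n/\ell$, so (T2) rejects all these steps. By (14) and (T1), $\tau_n$ is accepted. Hence $\{w_n\}$ is exactly the sequence (7), and $\|Aw_n\|\ge\frac13$.

**Step 5.** We compare the orbit with the solutions. At $x_0=(0,-1,0)$ all the functions of Step 4 are negative, so $\Phi(x_0)=0$ and $Ax_0=0$. Conversely, if $Ax=0$, then
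$$0=\langle Ax,x-x_0\rangle=\langle\nabla\Phi(x),x-x_0\rangle\ge\Phi(x).$$
Thus $x$ minimizes $\Phi$, so $Sx=0$ and $y=0$.

The map $x\mapsto y(1)$ is weakly continuous and $|p_n|\ge\frac13$. Hence no weak cluster point of $\{w_n\}$ is a solution.

Outside $\bigcup_jJ_j$ there are arbitrarily late intervals of indices on which $\sum\gamma_n\in[1,2]$. By (16), $p_n$ moves by at least $\frac13|1-e^{-i}|-o(1)$ across each of them. So $\{w_n\}$ does not converge weakly. $\square$
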